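# When Is SGD Optimal for Dense Weights on Correlated Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

For noisy quadratic optimization, stochastic gradient descent (SGD) is known to be nearly min-max optimal under an $\ell_\infty$ constraint in the Hessian eigenbasis. We ask what happens when the constraint is placed on the weights themselves.

First, we add one rank-one term to a diagonal Hessian with summable entries $\lambda_i$. SGD then has constant error in high dimension, whatever its step sizes and momentum. Coordinatewise step sizes restore convergence if $\sum_i\lambda_i^{2/3}<\infty$. Otherwise no gradient method with bounded training loss converges uniformly in the dimension. For $\lambda_i\asymp i^{-a}$, the error after $T$ steps jumps from the min-max rate $T^{-1+1/a}$ to a constant at $a=3/2$.

Second, for arbitrary Hessians $H$ in dimension $d\ge T$, we determine the worst-case ratio to the min-max risk for every preconditioner $\mathrm{diag}(H)^{-\alpha}$, $\alpha\in[0,1]$. Up to a logarithm, it is $d$ for SGD with the usual step size bound, $d^{1/2}$ with momentum, and $d^{1/3}$ for the square-root scaling of RMSProp and Adam. The square root is the unique best power, and the exponent $1/3$ is optimal even among adaptive methods with bounded training loss.

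## 1 Introduction

The learning bias of an algorithm can be described by the problems on which it is optimal. For SGD this can be studied precisely on the objective

$$f(w)=\tfrac12(w-w_*)^\top H(w-w_*),\qquad w\in\mathbb R^d,$$

given $T$ stochastic gradients with noise covariance at most $\sigma^2H$. Zhang, Liu, Chen and Fang (2024) prove that SGD is min-max optimal up to logarithms, for any Hessian, when the coordinates of $w_*$ in the eigenbasis of $H$ are bounded. They interpret this as a preference for dense features.

Eigenvectors and features coincide when the features are uncorrelated. In general they differ, so a bound on each weight is a different assumption. This paper asks:

*Is SGD still optimal when $\|w_*\|_\infty\le1$ in the coordinates in which it is run? If it is not, how much do momentum and coordinatewise step sizes recover?*

The following calculation suggests the answer. Write $\epsilon^2=\sigma^2/T$. An uncorrelated feature of small variance $\lambda_i$ can be ignored at cost $\lambda_i$. Many such features that share a common factor cannot be ignored, because together they may carry most of the signal. Giving coordinate $i$ a total step size $1/D_i$ costs about $D_i$ in bias and $\epsilon^2(\lambda_i/D_i)^2$ in variance. The best balance is $(\epsilon\lambda_i)^{2/3}$, far above $\lambda_i$. We prove that the exponent $2/3$ marks the true boundary of learnability, and then treat arbitrary correlations.

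### 1.1 Our Contributions

- We prove a dimension-free upper bound for preconditioned heavy ball, and an information-theoretic lower bound for all gradient methods with bounded training loss (Theorems 1 and 2).
- With one common factor, we show that $\sum_i\lambda_i^{2/3}<\infty$ is necessary and sufficient for dimension-free convergence. In Gaussian linear regression the same criterion governs all estimators (Theorem 3 and Corollary 1).
- For arbitrary Hessians, we improve the standard AdaGrad guarantee and find the exact suboptimality exponent of each power of the diagonal (Theorems 4 and 5).

## 2 Related Works

**(Accelerated) SGD for quadratic problems.** Dieuleveut et al. (2017), Zou et al. (2021) and Zhang et al. (2024) analyze SGD direction by direction in the eigenbasis. Wan and Fang (2026) reach the min-max rate, up to logarithms, for all power-law exponents by combining momentum with a low-rank preconditioner. Their constraint is also in the eigenbasis. Our Theorem 1 is a calculation of this standard kind, with the averaging of Polyak and Juditsky (1992).

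**Diagonal preconditioning.** The link between square-root scaling and $\ell_\infty$ geometry goes back to Duchi et al. (2011) and McMahan and Streeter (2010). Cheng, Levy and Duchi (2019) show that diagonal methods are min-max optimal on quadratically convex sets for Lipschitz losses, and that non-adaptive methods can lose $\sqrt d$. Their benchmark is a worst case over losses. Ours is the min-max risk of each individual Hessian, which can be much smaller. Liu et al. (2025) compare the powers $-1/2$ and $-1$ in different bases. Ng (2004) showed that rotation invariance can hurt on sparse problems.

**Min-max estimation.** Donoho, Liu and MacGibbon (1990) treat boxes aligned with the eigenbasis. Javanmard and Zhang (2012) and Juditsky and Nemirovski (2018) cover arbitrary orientation up to logarithms, with estimators built from the whole matrix $H$. Our lower bound uses Assouad's method (see Yu, 1997). It is related to the inconsistency of principal components for weak factors (Johnstone and Lu, 2009).

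## 3 Problem Setup and Preliminaries

**Notations.** The symbols $\lesssim$ and $\asymp$ hide universal constants, except that power-law rates treat $\sigma$ and the decay parameters as fixed. We assume $H\succ0$ and write $\|w\|_H^2=w^\top Hw$ and $\epsilon^2=\sigma^2/T$. The diagonal part of $H$ is $D_H$. For $G\succeq0$, let

$$\Delta(G)=\max_{\|w\|_\infty\le1}w^\top Gw .$$

Averaging over random signs gives $\operatorname{tr}G\le\Delta(G)$.

A *gradient method* chooses $w_0,\dots,w_{T-1}$ adaptively, possibly at random. It receives $g_t=H(w_t-w_*)+\zeta_t$ and outputs $\hat w$.

**Assumption 1.** Each $\zeta_t$ has mean zero given the past, and $\mathbb E\zeta_t\zeta_t^\top\preceq\sigma^2H$.

The *risk* of a method on $H$ is the supremum of $\mathbb E\|\hat w-w_*\|_H^2$ over $\|w_*\|_\infty\le1$ and all such noise. We work with constant signal-to-noise ratio, normalized as $\Delta(H)\le2\sigma^2$. A method is *$B$-stable* on an instance if

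$$\frac1T\sum_{t<T}\mathbb E\|w_t-w_*\|_H^2\le B\sigma^2 .$$

For example, every method that queries inside the cube is $8$-stable.

Let $R^*(H)$ be the smallest risk of a method that knows $H$. Define

$$\Phi(H)=\min\{\epsilon^2\operatorname{rank}L+\Delta(G):\ H=L+G,\ L\succeq0,\ G\succeq0\}.$$

For $d\ge2$,

$$R^*(H)\le\Phi(H)\lesssim R^*(H)\log d. \tag{1}$$

To see this, average $T$ gradients at the origin and multiply by $-H^{-1/2}$. This gives $H^{1/2}w_*$ plus noise of covariance at most $\epsilon^2I$. Applying an orthogonal projection $\Pi$ gives risk

$$\epsilon^2\operatorname{rank}\Pi+\Delta\big(H^{1/2}(I-\Pi)H^{1/2}\big).$$

The minimum over $\Pi$ equals $\Phi$. Indeed, each $\Pi$ gives a decomposition of $H$, and each $H^{-1/2}LH^{-1/2}$ is dominated by the projection onto its range.

For independent $\mathcal N(0,\sigma^2H)$ noise and known $H$, the problem is Gaussian mean estimation over $\{z:\|H^{-1/2}z\|_\infty\le1\}$. Javanmard and Zhang (2012, Theorem 3.1) prove that on $\{z:\|Az\|_\infty\le1\}$, with $A\in\mathbb R^{d\times d}$ invertible, the best projection estimator is within $O(\log d)$ of the min-max risk. This gives (1).

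### 3.1 Algorithm

**Algorithm 1 (averaged heavy ball with coordinatewise steps).** Given a diagonal $D\succ0$ and momentum $\beta$, start from $w_0=u_0=0$ and iterate

$$u_{t+1}=\beta u_t+\frac{1-\beta}{T}D^{-1}g_t,\qquad w_{t+1}=w_t-u_{t+1}.$$

Output $\hat w=\frac1T\sum_{t<T}w_t$. We also allow step size zero, which outputs $0$.

More generally, a *linear method with preconditioner $P\succ0$* has $w_t=-P\sum_{s<t}a_{t,s}g_s$ for $t\le T$ and outputs $w_T$. The deterministic scalars $a_{t,s}$ may depend on $H$. This class contains every step size schedule, momentum schedule and averaging scheme. With $P=I$ it contains the algorithm of Zhang et al. (2024).

## 4 Main Results

### 4.1 Upper Bound

**Theorem 1.** Let $0\le\beta\le1-1/T$ and $(1-\beta)H\preceq TD$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $D^{-1/2}HD^{-1/2}$. The risk of Algorithm 1 is at most

$$\underbrace{20\operatorname{tr}D}_{\text{Bias}}+\underbrace{6\epsilon^2\sum_j\min\{1,\mu_j^2\}}_{\text{Variance}} .$$

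If $\beta=0$, every iterate satisfies

$$\mathbb E\|w_t-w_*\|_H^2\le\Delta(H)+\kappa\sigma^2,\qquad \kappa=\frac1T\sum_j\min\{\mu_j,\mu_j^2\}.$$

Momentum thus relaxes the requirement $H\preceq TD$ to $H\preceq T^2D$.

### 4.2 Information-theoretic Lower Bound

Fix $\lambda_1,\dots,\lambda_d>0$ and $J\subseteq\{1,\dots,d\}$. Put

$$S_J=\sum_{i\in J}\lambda_i^{2/3},\qquad m_i=\sigma\lambda_i^{2/3}/S_J .$$

For $s\in\{\pm1\}^J$, let $\phi_i=s_im_i$ and $(w_*)_i=s_i$ on $J$, with both vectors zero outside $J$. Set $H_s=\operatorname{diag}(\lambda)+\phi\phi^\top$, with independent $\mathcal N(0,\sigma^2H_s)$ noise. The method may know everything except $s$.

**Theorem 2.** Let $B\ge1$, and suppose that

$$\max_{i\in J}\lambda_i\le\epsilon^2,\qquad\sum_{i\in J}\lambda_i\le\sigma^2,\qquad S_J^3\ge10^5BT\sigma^4 .$$

Every gradient method that is $B$-stable on all these instances has $\mathbb E\|\hat w-w_*\|_{H_s}^2>\sigma^2/4$ for some $s$.

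The same conclusion holds, with no stability condition, for every estimator based on $T$ independent regression samples $x\sim\mathcal N(0,H_s)$, $y\mid x\sim\mathcal N(x^\top w_*,\sigma^2)$.

**Remark.** Some restriction on queries is needed in the gradient model, because a query far from the origin reveals $\phi$ up to sign with negligible noise. Also, a method that commutes with coordinate sign flips behaves identically for all $s$. Hence the bound applies to stable diagonal methods even when their parameters are tuned with full knowledge of $H$.

### 4.3 Optimality Analysis of (Accelerated) SGD

#### 4.3.1 ONE COMMON FACTOR

Fix $\lambda_1\ge\lambda_2\ge\dots>0$ with $\sum_i\lambda_i\le\sigma^2$. Consider, for all $d$, the Hessians

$$H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)+\phi\phi^\top,\qquad\|\phi\|_1\le\sigma. \tag{2}$$

Let $S=\sum_i\lambda_i^{2/3}$, $\gamma_i=\min\{\epsilon^2,(\epsilon\lambda_i)^{2/3}\}$ and $\Gamma=\sum_i\gamma_i$.

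**Theorem 3.** For the class (2):

1. $R^*(H)\le\Phi(H)\le\epsilon^2+\sum_i\min\{\epsilon^2,\lambda_i\}$.
2. For every $T$, there is an $H$ on which every linear method with $P=I$ has risk at least $\sigma^2/4$.
3. Suppose $S<\infty$. Algorithm 1 with $\beta=0$ and $D_{ii}=\gamma_i+(\lambda_i+\sigma|\phi_i|)/T$ has risk at most $26\Gamma+46\epsilon^2$. It is $B_0$-stable with $B_0=4+S\sigma^{-4/3}$.
4. Suppose $S=\infty$. For every $T$ and $B\ge1$, there is a finite family of Hessians, differing only in the signs of $\phi$, on which every $B$-stable method has worst-case risk above $\sigma^2/4$.

Since $\Gamma\le\epsilon^{2/3}S$, parts 3 and 4 give an exact criterion for dimension-free convergence. Both concern methods that know $\lambda_i$ and $|\phi_i|$ but not the signs.

For $\lambda_i\asymp i^{-a}$, the min-max rate is $T^{-1+1/a}$, with the lower bound already holding at $\phi=0$ (Donoho et al., 1990). If $a>3/2$, splitting the sum at $i=T^{1/a}$ gives $\Gamma\asymp T^{-1+1/a}$. The worst-case risks over (2) are therefore:

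| Method | $1<a\le3/2$ | $a>3/2$ |
|---|---|---|
| Best method that knows $H$ | $T^{-1+1/a}$ | $T^{-1+1/a}$ |
| SGD or heavy ball, any schedule | $1$ | $1$ |
| Best stable method, signs unknown | $1$ | $T^{-1+1/a}$ |

For $a<3/2$, a dimension of order $(BT)^{1/(3-2a)}$ suffices in part 4.

**Corollary 1.** Consider Gaussian linear regression with covariance (2), noise variance $\sigma^2$ and $\|w_*\|_\infty\le1$, where the signs of $\phi$ are unknown. Some estimator has risk tending to zero uniformly over the class if and only if $S<\infty$. In that case one-pass SGD with coordinatewise steps has risk $O(B_0(\Gamma+\epsilon^2))$.

#### 4.3.2 ARBITRARY HESSIANS

The power $2/3$ above is applied to the individual variances $\lambda_i$. For a general Hessian the natural available scales are the diagonal entries, and the best power becomes $1/2$.

**Theorem 4.** Let $\Delta(H)\le2\sigma^2$ and $Z=\sum_i\sqrt{H_{ii}}$. Then $\Phi(H)\le2\epsilon Z$. Algorithm 1 with $\beta=0$ and $D$ a tuned multiple of $D_H^{1/2}$ is $4$-stable and has

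$$\text{risk}\lesssim(\epsilon Z)^{2/3}\,\Phi(H)^{1/3}.$$

Inside the cube, $\mathbb Eg_{t,i}^2\lesssim\sigma^2H_{ii}$. The regret bound of AdaGrad therefore gives risk $O(\epsilon Z)$. Theorem 4 improves this by the factor $(\epsilon Z/\Phi)^{1/3}$.

Define the *price* of a family of methods as the supremum, over $T\le d$ and $\Delta(H)\le2\sigma^2$, of its best tuned risk divided by $\Phi(H)$. By (1), dividing by $R^*(H)$ instead preserves the lower bounds and multiplies the upper bounds by $O(\log d)$.

**Theorem 5.** Let $d\ge8$.

1. SGD with steps in $[0,2/\|H\|]$ and any deterministic convex averaging has price $\asymp d$.
2. For $\alpha\in[0,1]$, linear methods with $P=D_H^{-\alpha}$ have price $\asymp d^{\chi(\alpha)}$, where
$$\chi(\alpha)=\frac{1-\alpha}{2-\alpha}\ \ \text{if }\alpha\le\tfrac12,\qquad\chi(\alpha)=\frac{3\alpha-1}{1+\alpha}\ \ \text{if }\alpha\ge\tfrac12 .$$
Algorithm 1 attains this order.
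3. Let $B\ge1$ and $d\ge10^5B$. Every method that is $B$-stable on this class, and knows $H$ at most up to coordinate sign flips, has price $\gtrsim(d/B)^{1/3}$.

We have $\chi(0)=1/2$ and $\chi(1)=1$, and the unique minimum is $\chi(1/2)=1/3$. At $\alpha=1/2$ the algorithm is $4$-stable and its tuning is invariant under sign flips. It therefore matches part 3.

## 5 Proof of Main Theorems

We prove Theorems 1 and 2 here. The remaining proofs are in the Appendix.

### 5.1 Proof of Theorem 1

**Lemma 1.** Let $0\le\beta\le1-1/T$ and $x=(1-\beta)\mu/T\in(0,1]$. Define $r_{-1}=r_0=1$ and

$$r_{t+1}=(1+\beta-x)r_t-\beta r_{t-1}.$$

Put $p=\frac1T\sum_{t=0}^{T-1}r_t$. Then $\mu p^2\le20$, and $(1-r_t)^2\le6\min\{1,\mu^2\}$ for $0\le t\le T$.

*Proof of Theorem 1.* Let $v$ be a unit eigenvector of $D^{-1/2}HD^{-1/2}$ with eigenvalue $\mu$. Put

$$e_t=v^\top D^{1/2}(w_t-w_*),\qquad n_t=v^\top D^{-1/2}\zeta_t .$$

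This direction contributes $\mu e_t^2$ to $\|w_t-w_*\|_H^2$. The $n_t$ are martingale differences with $\mathbb En_t^2\le\sigma^2\mu$. With $e_{-1}=e_0$,

$$e_{t+1}=(1+\beta-x)e_t-\beta e_{t-1}-(x/\mu)n_t .$$

The sequence $\psi_t=(r_t-r_{t+1})/x$ solves the homogeneous recursion with $\psi_{-1}=0$ and $\psi_0=1$. Hence $e_t=r_te_0-(x/\mu)\sum_{s<t}\psi_{t-1-s}n_s$. The average of the $e_t$ is

$$\bar e=pe_0-\frac1{T\mu}\sum_{s<T}(1-r_{T-1-s})n_s .$$

Lemma 1 gives $\mu\mathbb E\bar e^2\le20e_0^2+6\epsilon^2\min\{1,\mu^2\}$. Summing over an eigenbasis proves the risk bound, because $\sum e_0^2=w_*^\top Dw_*\le\operatorname{tr}D$.

If $\beta=0$, then $r_t=\psi_t=(1-x)^t$ for $t\ge0$, and

$$\mu\mathbb Ee_t^2\le\mu e_0^2+\sigma^2x^2\min\{T,1/x\}=\mu e_0^2+\epsilon^2\min\{\mu^2,\mu\}.$$

Summing gives the second claim. ∎

### 5.2 Proof of Theorem 2

**Step 1: information about one sign.** Since $\phi^\top w_*=\sigma$, the gradient can be generated in two stages. First draw $c_t\sim\mathcal N(\phi^\top w_t-\sigma,\sigma^2)$. Then draw the coordinates independently, with

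$$g_{t,i}\sim\mathcal N\big(\lambda_iw_{t,i}+s_i(m_ic_t-\lambda_i),\ \sigma^2\lambda_i\big),\qquad i\in J .$$

The conditional laws of the other coordinates do not involve $s$.

Let $\mathbb P_s$ be the joint law of the method's random seed and all $(c_t,g_t)$. Let $s^i$ be $s$ with sign $i$ flipped. By the chain rule,

$$\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i})=\frac2{\sigma^2}\sum_{t<T}\mathbb E_s\Big[m_i^2w_{t,i}^2+\frac{(m_ic_t-\lambda_i)^2}{\lambda_i}\Big].$$

We use $w_{t,i}^2\le2(w_{t,i}-s_i)^2+2$, $(m_ic_t-\lambda_i)^2\le2m_i^2c_t^2+2\lambda_i^2$, and

$$\mathbb E_s\big[\lambda_i(w_{t,i}-s_i)^2+c_t^2\big]\le\mathbb E_s\|w_t-w_*\|_{H_s}^2+\sigma^2 .$$

Stability and $\lambda_i\le\sigma^2$ then give

$$\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i})\le K_i:=4T\big[(B+2)m_i^2/\lambda_i+\lambda_i/\sigma^2\big]. \tag{3}$$

In the regression model, write $x=\phi z_0+\operatorname{diag}(\lambda)^{1/2}z$ with independent standard Gaussians, and include $z_0$ in the transcript. The divergence per sample is $2m_i^2/\lambda_i+2(m_i^2+\lambda_i)/\sigma^2$. So (3) holds there too.

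**Step 2: correlation with the output.** For densities $p,q$ and a statistic $U$, Cauchy–Schwarz gives

$$\Big(\tfrac12\int U(p-q)\Big)^2\le\int U^2\,\frac{p+q}2\cdot\int\frac{(p-q)^2}{2(p+q)} .$$

The last integral is at most $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

Let $s$ be uniform. Applying this inequality conditionally on the other signs, and then Jensen's inequality, yields $\mathbb E[s_i\hat w_i]\le(K_i\,\mathbb E\hat w_i^2)^{1/2}$. Therefore

$$\mathbb E\,\phi^\top\hat w\le\Big(\sum_{i\in J}\lambda_i\mathbb E\hat w_i^2\Big)^{1/2}K^{1/2},\qquad K=\sum_{i\in J}\frac{m_i^2K_i}{\lambda_i}. \tag{4}$$

Put $\delta=T\sigma^4/S_J^3\le10^{-5}/B$. The choice of $m_i$ gives

$$T\sum_{i\in J}\frac{m_i^4}{\lambda_i^2}=\delta,\qquad \frac T{\sigma^2}\sum_{i\in J}m_i^2\le\frac{T\epsilon^{4/3}}{S_J}=\delta^{1/3}.$$

Hence $K\le4[(B+2)\delta+\delta^{1/3}]<1/9$.

**Step 3: conclusion.** Suppose the error is at most $\sigma^2/4$ for every $s$. The rank-one part of $H_s$ gives $\mathbb E(\phi^\top\hat w-\sigma)^2\le\sigma^2/4$, so $\mathbb E\,\phi^\top\hat w\ge\sigma/2$. The diagonal part gives

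$$\Big(\sum_{i\in J}\lambda_i\mathbb E\hat w_i^2\Big)^{1/2}\le\frac\sigma2+\Big(\sum_{i\in J}\lambda_i\Big)^{1/2}\le\frac{3\sigma}2 .$$

Then (4) forces $K\ge1/9$, a contradiction. ∎

## 6 Conclusion

The optimality of SGD for dense weights depends on the alignment of the constraint with the Hessian, and one common factor destroys it. In that model, coordinatewise steps restore convergence exactly when $\sum_i\lambda_i^{2/3}<\infty$. For arbitrary correlations, square-root scaling attains the optimal price $d^{1/3}$.

Two questions remain. Our upper bounds use a fixed, tuned preconditioner, so they do not cover the running estimates used by Adam. The price is also a supremum over $T\le d$, and we have not determined the best ratio for adaptive methods at each $T$ between $d^{1/3}$ and $d$.

## References

- Cheng, Levy and Duchi (2019). Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
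- Dieuleveut, Flammarion and Bach (2017). Harder, better, faster, stronger convergence rates for least-squares regression. *JMLR*.
- Donoho, Liu and MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*
- Duchi, Hazan and Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Gohberg and Krein (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators.* AMS.
- Javanmard and Zhang (2012). The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462.
- Johnstone and Lu (2009). On consistency and sparsity for principal components analysis in high dimensions. *JASA*.
- Juditsky and Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*
- Liu, Bansal, Morwani, Vyas, Alvarez-Melis and Kakade (2025). Adam or Gauss-Newton? A comparative study in terms of basis alignment and SGD noise. Preprint.
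- McMahan and Streeter (2010). Adaptive bound optimization for online convex optimization. *COLT*.
- Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*
- Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- Polyak and Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Wan and Fang (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
- Yu (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*.
- Zhang, Liu, Chen and Fang (2024). The optimality of (accelerated) SGD for high-dimensional quadratic optimization. arXiv:2409.09745.
- Zou, Wu, Braverman, Gu and Kakade (2021). Benign overfitting of constant-stepsize SGD for linear regression. *COLT*.

## A Properties of Linear Methods

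*Proof of Lemma 1.* Put $v_t=r_t-r_{t-1}$. Then $v_0=0$ and $v_{t+1}=\beta v_t-xr_t$. The energy $E_t=\frac{1+\beta}2v_t^2+xr_tr_{t-1}$ satisfies $E_0=x$ and

$$E_{t+1}-E_t=-\tfrac{1-\beta}2(v_{t+1}+v_t)^2\le0 .$$

So $\frac12v_t^2+xr_t^2-xr_tv_t\le x$. Completing the square in each variable and using $x\le1$ gives $|r_t|\le\sqrt2$ and $|v_t|\le2\sqrt x$.

The recursion also gives $|v_t|\le\sqrt2x/(1-\beta)=\sqrt2\mu/T$. Thus $|1-r_t|\le\min\{1+\sqrt2,\sqrt2\mu\}$ for $t\le T$. This proves the second claim, and in particular $|1-r_t|\le\sqrt{6\mu}$.

Summing the recursion for $v_t$ gives $(1-\beta)\mu p=(1-\beta)(1-r_{T-1})-v_T$. Therefore

$$\sqrt\mu\,|p|\le\sqrt6+\frac2{\sqrt{(1-\beta)T}}\le\sqrt6+2<\sqrt{20}.\qquad∎$$

**Lemma 2.** Consider a linear method with preconditioner $P$ and independent $\mathcal N(0,\sigma^2H)$ noise. Let $(\mu_j,v_j)$ be orthonormal eigenpairs of $P^{1/2}HP^{1/2}$. Put $\xi_j(w)=\sqrt{\mu_j}\,v_j^\top P^{-1/2}w$, so that $\|w\|_H^2=\sum_j\xi_j(w)^2$. There is a polynomial $q$ of degree at most $T$, with $q(0)=0$, such that

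$$\mathbb E\|\hat w-w_*\|_H^2\ge\sum_j\Big[(1-q(\mu_j))^2\xi_j(w_*)^2+\epsilon^2q(\mu_j)^2\Big].$$

*Proof.* We have $\xi_j(Pg_s)=\mu_j(\xi_j(w_s)-y_s)$, where the $y_s$ are independent $\mathcal N(\xi_j(w_*),\sigma^2)$ variables. By induction, $\xi_j(\hat w)=\sum_{s<T}q_s(\mu_j)y_s$. Here the polynomials $q_s$ do not depend on $j$, have degree at most $T$, and vanish at $0$. Take $q=\sum_sq_s$ and use $\sum_sq_s^2\ge q^2/T$. ∎

## B Proof of Theorem 3 and Corollary 1

**Part 1.** Put $\phi\phi^\top$ and the diagonal entries $\lambda_i\ge\epsilon^2$ into $L$, and the rest into $G$.

**Part 2.** Choose $N$ so that $\lambda_1,\dots,\lambda_N$ take at least $T$ distinct values. Consider polynomials of degree at most $T$ with $q(0)=0$ and $|q(\lambda_i)|\le\sqrt T$ for $i\le N$. By Lagrange interpolation their coefficients are uniformly bounded. So there is $\delta>0$ such that all of them satisfy $|q|\le1/2$ on $[0,\delta]$.

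Choose a set $J$ of $n$ indices above $N$ with $\max_{i\in J}\lambda_i+\sigma^2/n\le\delta$. Take $d=\max J$, $\phi=(\sigma/n)\mathbf 1_J$ and $w_*=\mathbf 1_J$. The $J$-block of $H$ has spectrum in $[0,\delta]$.

Apply Lemma 2. If $|q(\lambda_i)|>\sqrt T$ for some $i\le N$, the risk exceeds $\sigma^2$. Otherwise it is at least $\|w_*\|_H^2/4\ge\sigma^2/4$.

**Part 3.** Cauchy–Schwarz gives $\phi\phi^\top\preceq\sigma\operatorname{diag}(|\phi_i|)$. Hence $H\preceq TD$. Also $\operatorname{tr}D\le\Gamma+2\epsilon^2$.

We have $\mu_1\le T$. By interlacing, the other eigenvalues are bounded termwise by the decreasing rearrangement of the numbers $\lambda_i/\gamma_i$. If $\lambda_i\ge\epsilon^2$, then $\gamma_i=\epsilon^2$. Otherwise $\epsilon^2(\lambda_i/\gamma_i)^2=\gamma_i$. Therefore

$$\epsilon^2\sum_j\min\{1,\mu_j^2\}\le\epsilon^2+\Gamma,\qquad\kappa\sigma^2\le\sigma^2+\sum_i\lambda_i+\Gamma .$$

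Theorem 1 gives both claims, since $\Delta(H)\le2\sigma^2$ and $\Gamma\le\sigma^{2/3}S$.

**Part 4.** Apply Theorem 2 with $J=\{i\le d:\lambda_i\le\epsilon^2\}$. Its hypotheses hold for large $d$, because $S_J\to\infty$. ∎

*Proof of Corollary 1.* If $S=\infty$, use the regression form of Theorem 2 with $B=1$ and the same $J$.

Suppose $S<\infty$. Run the method of part 3 with $4B_0D$ in place of $D$ and with $g_t=x_t(x_t^\top w_t-y_t)$. Since $\kappa\le B_0$ before the rescaling, now $\kappa\le1/4$.

With $e=w_t-w_*$, the conditional noise covariance is

$$(\sigma^2+\|e\|_H^2)H+Hee^\top H\preceq(\sigma^2+2\|e\|_H^2)H .$$

So Assumption 1 holds with the finite level $\bar\sigma^2=\sigma^2+2\max_{t<T}\mathbb E\|w_t-w_*\|_H^2$. The iterate bound of Theorem 1 gives $\bar\sigma^2\le5\sigma^2+\bar\sigma^2/2$, that is, $\bar\sigma^2\le10\sigma^2$. The risk bound of Theorem 1 is then $O(B_0(\Gamma+\epsilon^2))$. ∎

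## C Proof of Theorems 4 and 5

Rescale the objective so that $\epsilon=1$ and $\sigma^2=T$. Write $\Delta=\Delta(H)\le2T$ and $k=\Phi(H)\le d$. Fix an optimal decomposition $H=L+G$, so that $r=\operatorname{rank}L\le k$ and $\Delta(G)\le k$.

We use two classical results.

- **The $\pi/2$ theorem** (Nesterov, 1998). If $A,C\succeq0$ and all $C_{ii}\le1$, then $\operatorname{tr}(AC)\le\frac\pi2\Delta(A)$. By semidefinite duality, some diagonal $E\succeq A$ has $\operatorname{tr}E\le\frac\pi2\Delta(A)$.
- **The three-lines theorem for Schatten norms** (Gohberg and Krein, 1969, Chapter III). Let $F$ be a bounded analytic matrix function on a vertical strip, with $\|F\|_{p_0}\le C_0$ and $\|F\|_{p_1}\le C_1$ on its two edges. At a fraction $t$ across the strip, $\|F\|_p\le C_0^{1-t}C_1^t$, where $1/p=(1-t)/p_0+t/p_1$.

### C.1 Upper Bounds

For $\alpha\in[0,1]$, put

$$\theta=\max\{\alpha,1-\alpha\},\qquad b=\max\{2\alpha-1,0\},\qquad\nu(z)=d^b(2z)^{1-\alpha},\qquad Z_\alpha=\sum_iH_{ii}^\alpha .$$

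**Lemma 3.** If $0\preceq A\preceq H$, then $\|D_H^{-\alpha/2}AD_H^{-\alpha/2}\|_{1/\theta}\le\nu(\Delta(A))$.

*Proof.* Let $F(z)=D_H^{-z/2}AD_H^{-z/2}$. Its singular values depend only on $\operatorname{Re}z$. The matrix $F(1)$ is positive semidefinite with diagonal at most $1$. Hence

$$\|F(0)\|_1\le\Delta(A),\qquad\|F(\tfrac12)\|_2^2=\operatorname{tr}(AF(1))\le2\Delta(A),\qquad\|F(1)\|_1\le d .$$

Interpolate on $[0,\frac12]$ and on $[\frac12,1]$. ∎

**Lemma 4.** For every $V\ge k$, Algorithm 1 with a suitable $\beta$ and a suitable multiple of $D_H^\alpha$ has

$$\text{risk}\lesssim V+Z_\alpha\nu(k)V^{-\theta}.$$

If $\alpha=1/2$, it uses $\beta=0$ and is $4$-stable.

*Proof.* If $V\ge\Delta$, use step size zero. Otherwise $k<\Delta$, which forces $r\ge1$ and hence $k\ge1$. Set

$$\rho=\frac{V^\theta}{4\nu(k)},\qquad D=D_H^\alpha/\rho .$$

Lemma 3 applied to $H$ gives

$$\mu_1\le\rho\nu(\Delta)=\tfrac14V^\theta(\Delta/k)^{1-\alpha}\le\tfrac14(2T)^{\theta+1-\alpha}.$$

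For $\alpha\ge1/2$ this is at most $T$, and we take $\beta=0$. For $\alpha<1/2$ it is at most $T^2$, and we take $\beta=1-1/T$. Theorem 1 applies in both cases.

Weyl's inequality and Lemma 3 applied to $G$ give

$$\sum_{j>r}\mu_j^{1/\theta}\le(\rho\nu(k))^{1/\theta}\le V/4 .$$

Since $1/\theta\le2$, it follows that $\sum_j\min\{1,\mu_j^2\}\le k+V/4$. Also $\operatorname{tr}D=Z_\alpha/\rho$. This proves the risk bound.

For $\alpha=1/2$, Lemma 3 bounds the Frobenius norm, so $\sum_{j\le r}\mu_j\le\sqrt k\,\rho\nu(\Delta)=\sqrt{V\Delta}/4$. Thus $\kappa\sigma^2\le\sqrt{V\Delta}/4+V/4\le\Delta$. Every iterate has expected error at most $2\Delta\le4\sigma^2$. ∎

*Proof of Theorem 4.* The matrix $D_H^{-1/4}HD_H^{-1/4}$ has trace $Z$. Splitting its spectrum at $1$ decomposes $H$ into a part of rank at most $Z$ and a part dominated by $D_H^{1/2}$. Hence $k\le2Z$. Now apply Lemma 4 with $\alpha=1/2$ and $V=2Z^{2/3}k^{1/3}\ge k$. ∎

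*Upper bounds in Theorem 5.* For part 1, step size zero has ratio $\Delta/k\le2d$, because $k\ge\min\{1,\Delta\}$.

For part 2, take a diagonal $E\succeq H$ with $\operatorname{tr}E\le2\Delta\le4d$. The matrix $E^{-1/2}LE^{-1/2}$ has rank $r$ and norm at most $1$. By Cauchy–Schwarz,

$$Z_{1/2}\le\sum_i\sqrt{L_{ii}}+\sum_i\sqrt{G_{ii}}\le\sqrt{\operatorname{tr}E\cdot\operatorname{tr}(E^{-1}L)}+\sqrt{d\operatorname{tr}G}\le3\sqrt{dk}.$$

Together with $Z_0=d$ and $Z_1\le2d$, Hölder's inequality gives $Z_\alpha\le3d^\theta k^{1-\theta}$.

Note that $\chi(\alpha)=(\theta+b)/(1+\theta)$ and $2+b-\alpha=1+\theta$. So $V=k(d/k)^{\chi(\alpha)}\ge k$ satisfies

$$V^{1+\theta}=d^{\theta+b}k^{2-\theta-\alpha}\gtrsim Z_\alpha\nu(k).$$

Lemma 4 gives risk $O(V)$, which is $O(d^{\chi(\alpha)}k)$ when $k\ge1$. If $k<1$, then $k=\Delta$ and step size zero has ratio $1$. ∎

### C.2 Lower Bounds in Theorem 5

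In parts 1 and 2 take $T=d$.

**Part 1.** Let $n=d-1$ and

$$H=\frac d2\oplus\frac{I_n+\mathbf 1\mathbf 1^\top}{16n},\qquad w_*=(0,\mathbf 1).$$

Then $\Delta\le2d$ and $\Phi\le3$. The vector $w_*$ is an eigenvector with eigenvalue at most $1/8$, and $\|w_*\|_H^2=d/16$. The steps sum to at most $4$. So the mean of every iterate, and of every convex average, keeps at least half of the initial error. The risk is at least $d/64$.

**Part 2.** We construct instances with $\Delta\le2d$, $\Phi\le7$ and an integer $N\asymp d^{\chi(\alpha)}$ that have two properties:

- The optimum satisfies $\|w_*\|_H^2\ge N$ and lies along an eigenvector of $P^{1/2}HP^{1/2}$, with eigenvalue $\mu$.
- There are $N$ further orthogonal eigenvectors with the same eigenvalue.

Lemma 2 then gives risk at least $N(1-q(\mu))^2+Nq(\mu)^2\ge N/2$. In each construction $w_*$ vanishes outside the first block, and unused coordinates get the Hessian $I/d$.

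*Case $\alpha\le1/2$.* Let $n=\lfloor d/2\rfloor$ and $N=\lfloor n^{\chi(\alpha)}\rfloor$. The first block is $I_n/n+N\mathbf 1\mathbf 1^\top/n^2$, with $w_*=\mathbf 1$. Then $\|w_*\|_H^2=N+1$ and $\mu\le2Nn^{\alpha-1}$.

The second block is $hI_N$ with $h^{1-\alpha}=\mu$. Its trace is at most $4N^{(2-\alpha)/(1-\alpha)}/n\le4$. Putting only the rank-one term into $L$ gives $\Phi\le7$. Also $\Delta\le N+6\le2d$.

*Case $1/2<\alpha<1$.* Let $\tau=d/4$, $N=\lfloor\tau^{\chi(\alpha)}\rfloor$ and $n=\lfloor d/(2N)\rfloor\ge\tau/N$. The first block is

$$\begin{pmatrix}\tau&\tau-N/2\\ \tau-N/2&\tau\end{pmatrix},\qquad w_*=(1,-1).$$

Then $\|w_*\|_H^2=N$ and $\mu=N\tau^{-\alpha}/2$.

Add $N$ copies of the block $h(I_n+\mathbf 1\mathbf 1^\top)/2$. Each has preconditioned top eigenvalue $h^{1-\alpha}(n+1)/2$. At $h=1/(Nn^2)$ this is at least

$$\tfrac12N^{\alpha-1}n^{2\alpha-1}\ge\tfrac12N^{-\alpha}\tau^{2\alpha-1}\ge\mu,$$

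because $N^{1+\alpha}\le\tau^{3\alpha-1}$. So some $h\in(0,1/(Nn^2)]$ makes it equal to $\mu$. These copies contribute at most $Nhn^2\le1$ to $\Delta$. Putting the first block into $L$ gives $\Phi\le4$. Also $\Delta\le d+2$.

*Case $\alpha=1$.* Take $H=\operatorname{diag}(d,1/d,\dots,1/d)$, $w_*=(1,0,\dots,0)$ and $N=d-1$. The preconditioned Hessian is $I$, with $\Phi\le2$ and $\Delta\le d+1$.

**Part 3.** Take $T=\lfloor(d/(10^5B))^{1/3}\rfloor$, $J=\{1,\dots,d\}$ and $\lambda_i=1/d$. Then $S_J^3=d\ge10^5BT\sigma^4$, so Theorem 2 applies. Each $H_s$ has $\Delta=T+1\le2\sigma^2$ and $\Phi\le2$. These Hessians differ only by coordinate sign flips, and on one of them the risk exceeds $T/4$. The price is therefore at least $T/8\gtrsim(d/B)^{1/3}$. ∎
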